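\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\def\Rset{\mathbb{R}}
\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\esp{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\var{\mathrm{var}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\hK{\hat{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Complete Class Theorem, up to a Constant Factor, for Local-to-Zero Cross-Validated Tests of the Mean of a Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study HAC tests for the mean of a stationary Gaussian series when the smoothness of the spectral density at zero frequency is unknown. A test is judged by its regret, the larger of its size distortion and its power loss. We define a $t$-test whose bandwidth is chosen by comparing local-to-zero cross-validated log likelihoods on nested subsets of the first $N$ Fourier frequencies. Under white noise, its null distribution given the selected bandwidth is exactly Student's. We prove that for every sample size $n\ge3$ and every competing test there is an $N$ for which the cross-validated test has at most a constant multiple of the competitor's worst-case regret. This holds simultaneously over all classes defined by a bounded modulus of continuity at zero of order at most two. For H\"older classes of log spectral densities of all orders $\alpha>0$, using a flat-top estimator, we show that the jointly attainable exponents of the regret are exactly those bounded by $\min\{c,\max(\alpha(1-c),\alpha/(2\alpha+1))\}$ for a single $c\in(0,1)$, which corresponds to $N=n^c$. Hence no sequence of tests attains the optimal exponent $\alpha/(\alpha+1)$ at two values of $\alpha$.
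\end{abstract}

\newpage
We ask what a data-driven bandwidth can achieve in Heteroskedasticity and Autocorrelation Consistent (HAC) inference, and whether anything is lost by cross-validating only near zero frequency. We answer both questions for the mean of a stationary Gaussian series, in terms of worst-case size distortion and power loss. For bounded spectral densities with smoothness of order at most two at zero frequency, every test is matched within a constant factor, on all smoothness classes at once, by a local-to-zero cross-validated $t$-test with a nonrandom number $N$ of frequencies. For H\"older classes of all orders, we determine all exponents of convergence that can be attained together. They are governed by one number, the exponent $c$ in $N=n^c$, and they cannot be improved by choosing $c$ from the data.

Assume that we observe $X_t=\mu+u_t$, $t=1,\ldots,n$, with $n\ge3$. Here $\{u_t\}$ is a zero-mean stationary Gaussian series whose spectral density $f$ is continuous and positive at zero. Write $\omega_j=2\pi j/n$, $n'=\lfloor (n-1)/2\rfloor$, and
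\[
I_j=\frac{1}{2\pi n}\Big|\sum_{t=1}^nX_t\rme^{-i\omega_jt}\Big|^2,\qquad \bar I_K=\frac1K\sum_{j=1}^KI_j\;.
\]
We test $\mu=0$ at a nominal level $a\in(0,1)$. Let $z=\Phi^{-1}(1-a/2)$ and $\delta=\mu\sqrt{n/(2\pi f(0))}$. If the long run variance $2\pi f(0)$ were known, the usual test would have limiting power $G_\delta(z)$, where
\[
G_\delta(x)=\Phi(\delta-x)+\Phi(-\delta-x)\;.
\]
A \textit{test} is any measurable $\varphi:\Rset^n\to[0,1]$. Let $\beta_\varphi(\delta,f)$ be the average of its rejection probabilities at $\delta$ and $-\delta$. Its \textit{regret} over a class $\cF$ of spectral densities is
\begin{equation}\label{eq:regret}
R(\varphi;\cF)=\sup_{f\in\cF}\max\Big\{\beta_\varphi(0,f)-a\;,\ \sup_{\delta}\big[G_\delta(z)-\beta_\varphi(\delta,f)\big]\Big\}\;.
\end{equation}
Since $\delta=0$ is allowed, $|\beta_\varphi(0,f)-a|\le R(\varphi;\cF)\le1$ for $f\in\cF$.

Fix $B\ge1$. An \textit{envelope} is a continuous nondecreasing function $g:[0,\infty)\to[0,B]$ such that $g(0)=0$ and $g(\omega)/\omega^2$ is nonincreasing. It defines the class
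\[
\cF(g)=\big\{f:\ |f(\omega)/f(0)-1|\le g(|\omega|)\ \mbox{ for } |\omega|\le\pi\big\}\;.
\]
The class $\cF(0)$ is white noise of unknown variance, and $g(\omega)=\min(B,M\omega^\alpha)$ describes smoothness of order $\alpha\in(0,2]$. The envelope may depend on $n$. For example, $g(\omega)=\min\{1,\omega^2/(1-\phi_n)^2\}$ covers all first-order autoregressions with coefficient in $[0,\phi_n]$, however close $\phi_n<1$ is to one.

Beltrao and Bloomfield (1987) proposed choosing the bandwidth of a spectral estimate by a cross-validated log likelihood (CVLL) summed over all frequencies, and Robinson (1991) established the asymptotic optimality of this choice. Velasco (2000) considered a version localized at a given frequency. For the HAC problem, Xu and Hurvich (2026) restricted cross-validation to about $n^c$ frequencies next to zero. They recommended $c=4/5$, and regarded $c$ as a constant that cannot itself be selected. Li and Hurvich (2025) applied the local criterion $\mbox{CVLL}_c$ in regression. Hsieh and Hurvich (2026) showed that for $4/5<c<1$ the normalized expectation of a key term of $\mbox{CVLL}_c$ converges to an asymptotic mean squared error. These papers give no theory for the size or power of the resulting test.

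Such a theory exists for nonrandom bandwidths. See Velasco and Robinson (2001), Jansson (2004), and Sun, Phillips and Jin (2008), who derived a testing-optimal bandwidth. Lazarus, Lewis and Stock (2021) obtained a size-power frontier for kernel and orthogonal series tests. For an estimator that averages $K$ periodogram ordinates, the size distortion and the power loss have orders $(K/n)^\alpha$ and $1/K$, which balance at $n^{-\alpha/(\alpha+1)}$. Dou (2024) constructed finite-sample optimal tests under a known bound on persistence. In all of this work the smoothness class is given. To our knowledge, it has not been determined what a single test can achieve on many classes at once, which is the purpose of a data-driven bandwidth.

We now define the cross-validated test. Fix an integer $1\le N\le n'$. The candidate estimates of $f(0)$ are $\bar I_K$, $K\le N$, with leave-one-out versions $\hat f^K_{(j)}=(K\bar I_K-I_j)/(K-1)$. For $2\le k\le K$, the CVLL of candidate $K$ on the first $k$ frequencies is
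\begin{equation}\label{eq:cvll}
L_k(K)=\sum_{j=1}^k\Big[\log\hat f^K_{(j)}+\frac{I_j}{\hat f^K_{(j)}}\Big]\;.
\end{equation}
Let $\lambda_k=A\log(\rme N/k)$, where $A$ is a constant, and call $k$ \textit{eligible} if $k\ge\lambda_k$. We widen the band until a narrower band is predicted clearly better by its own average:
\begin{equation}\label{eq:Khat}
\hK=\min\big\{K\le N:\ L_k(K)>L_k(k)+\lambda_k\ \mbox{ for some eligible } k<K\big\}\;,
\end{equation}
with $\hK=N$ if there is no such $K$. The test $\varphi_N$ rejects when
\[
|T|>t_{2\hK}\;,\qquad T=\frac{\sqrt n\,\bar X_n}{(2\pi\bar I_{\hK})^{1/2}}\;,
\]
where $t_\nu$ is the $1-a/2$ quantile of Student's distribution with $\nu$ degrees of freedom.

This rule differs from minimizing a single criterion $\mbox{CVLL}_c$, for which we claim no optimality. It validates the zero-frequency estimate itself, and it does so on all eligible bands. Comparing nested bands is the idea of Lepski (1990), with thresholds of the form used by Lepski, Mammen and Spokoiny (1997). Katkovnik and Spokoiny (2008) gave a likelihood version, and Giraitis, Robinson and Samarov (2000) applied Lepski's idea to the periodogram. We keep the first band that fails rather than the last one that passes. This makes $\hK$ a stopping time, which is what removes the selection bias under white noise.

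For an envelope $g$, define
\begin{equation}\label{eq:psi}
g_k=g(\omega_k)\;,\qquad s_k=\Big(\frac{\log(\rme N/k)}{k}\Big)^{1/2},\qquad \psi_N(g)=\max_{1\le k\le N}\min(g_k,s_k)\;.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $a\in(0,1)$, $B\ge1$ and $A\ge512$. There is a constant $C$, depending only on $a$, $A$ and $B$, such that the following hold in the Gaussian model for every $n\ge3$.
\begin{itemize}
\item[(a)] If $f$ is constant and $\mu=0$, then given $\hK=K$ the statistic $T$ has exactly Student's distribution with $2K$ degrees of freedom.
\item[(b)] For every $1\le N\le n'$ and every envelope $g$,
\[
C^{-1}\Big\{\frac1N+\psi_N(g)\Big\}\le R(\varphi_N;\cF(g))\le C\Big\{\frac1N+\psi_N(g)\Big\}\;.
\]
\item[(c)] For every test $\varphi$ there is an integer $1\le N\le n'$ such that
\[
R(\varphi_N;\cF(g))\le C\,R(\varphi;\cF(g))\qquad\mbox{for all envelopes } g\;.
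\]
\end{itemize}
\end{theorem}

Thus the tests $\varphi_N$ form a complete class, up to a constant factor, for worst-case regret over the classes $\cF(g)$. The competitor in (c) may use a plug-in bandwidth, prewhitening, a bootstrap, a choice between parametric and nonparametric estimates, or a data-driven $N$. We have not optimized the constants. In particular, the value $512$ comes from crude bounds and is not a practical recommendation.

\begin{corollary}\label{cor:rates}
Under the conditions of Theorem \ref{thm:main}, let $N=\lfloor n^c\rfloor$ and $g(\omega)=\min(B,M\omega^\alpha)$, with fixed $0<c<1$, $0<\alpha\le2$ and $M>0$. As $n\to\infty$,
\[
R(\varphi_N;\cF(g))\asymp
\begin{cases}
n^{-c}+n^{-\alpha(1-c)}\;, & c\le 2\alpha/(2\alpha+1)\;,\\
(n^{-1}\log n)^{\alpha/(2\alpha+1)}\;, & c>2\alpha/(2\alpha+1)\;.
\end{cases}
\]
\end{corollary}

The first line is the familiar order for a fixed band of $N$ ordinates. Cross-validation improves on that order exactly when $c>2\alpha/(2\alpha+1)$. For $\alpha=2$ this is the range $c>4/5$ of Hsieh and Hurvich (2026), while the smallest order of regret on that class, $n^{-2/3}$, is reached at $c=2/3$.

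We next allow all orders of smoothness. For $\alpha,M>0$, let $\cH(\alpha,M)$ be the class of positive $f$ for which the periodic function $\log\{f/f(0)\}$ has H\"older norm of order $\alpha$ at most $M$. That is, its derivatives of orders $0,\ldots,p=\lceil\alpha\rceil-1$ are bounded by $M$, and the last of them is H\"older continuous with exponent $\alpha-p$ and constant $M$.

Simple averages cannot exploit $\alpha>2$, so we use a flat-top lag window (Politis and Romano, 1995). Fix an even, infinitely differentiable $b:\Rset\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let
\[
\tilde f_K=\frac1{2\pi}\sum_{|r|<n}b(rK/n)\,\hat\gamma_r\;,
\]
where $\hat\gamma_r$ is the mean-corrected sample autocovariance with divisor $n$. We apply Lepski's rule in its original form, but only up to $N=\lfloor n^c\rfloor$. The grid consists of those numbers $N,N/2,N/4,\ldots$ that are at least $\log^2n$. Let $\tilde K$ be the largest grid point $K$ such that
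\[
|\tilde f_K-\tilde f_k|\le\hat\gamma_0\,k^{-1/2}\log n\qquad\mbox{for all grid points } k\le K\;.
\]
The test $\tilde\varphi_c$ rejects when $\sqrt n|\bar X_n|>z\{2\pi\max(\tilde f_{\tilde K},0)\}^{1/2}$. Define
\begin{equation}\label{eq:rc}
r_c(\alpha)=\min\Big\{c\;,\ \max\Big(\alpha(1-c),\frac{\alpha}{2\alpha+1}\Big)\Big\}\;.
\end{equation}

\begin{theorem}\label{thm:all}
Fix $a\in(0,1)$ and consider the Gaussian model as $n\to\infty$.
\begin{itemize}
\item[(a)] For each $c\in(0,1)$, we have $R(\tilde\varphi_c;\cH(\alpha,M))=O(n^{-r_c(\alpha)}\log n)$ for all $\alpha,M>0$.
\item[(b)] For every sequence of tests $\varphi^{(n)}$ there is a $c\in(0,1)$ such that
\[
\liminf_{n\to\infty}\frac{-\log R(\varphi^{(n)};\cH(\alpha,M))}{\log n}\le r_c(\alpha)\qquad\mbox{for all }\alpha,M>0\;.
\]
\end{itemize}
\end{theorem}

By Eq.(\ref{eq:rc}), $r_c(\alpha)\le\alpha/(\alpha+1)$, with equality if and only if $c=\alpha/(\alpha+1)$. Thus each $c$ is optimal for exactly one $\alpha$, and no sequence of tests is optimal for two. For instance, a test with regret $O(n^{-2/3})$ at $\alpha=2$ has exponent at most $1/3$ at $\alpha=1$, where the optimum is $1/2$. Unknown smoothness costs a logarithmic factor in pointwise estimation (Lepski, 1990), but it costs a power of $n$ in HAC testing. Our lower bounds combine a conditional Neyman--Pearson argument with the chi-square inequality that underlies the constrained risk bound of Brown and Low (1996). For related bounds on bias and variance, see Low (1995) and Derumigny and Schmidt-Hieber (2023).

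The proofs use the following notation. Let $v_0,\ldots,v_{n-1}$ be an orthonormal basis of $\Rset^n$ in which $v_0$ has entries $n^{-1/2}$, and $v_{2j-1}$ and $v_{2j}$ have entries $(2/n)^{1/2}\cos\omega_jt$ and $(2/n)^{1/2}\sin\omega_jt$ for $1\le j\le n'$. Put $Z_i=v_i^{\top}(u_1,\ldots,u_n)^{\top}$ and $\hat v_i(\omega)=\sum_tv_{it}\rme^{\sqrt{-1}\,\omega t}$. If $2\pi f=1+\theta$, the $Z_i$ have covariance matrix $\mathrm{Id}+\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta_{il}=\frac1{2\pi}\int_{-\pi}^{\pi}\theta(\omega)\,\hat v_i(\omega)\overline{\hat v_l(\omega)}\,\rmd\omega\;.
\end{equation}
We write $\Delta^K$ for the block with indices $0,\ldots,2K$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A subscript $0$ on $\esp$, $\pr$ or $\var$ refers to $\theta=0$ and $\mu=0$.

If $\|\Delta\|\le1/2$, the chi-square divergence of $\mathcal N(0,\mathrm{Id}+\Delta)$ from $\mathcal N(0,\mathrm{Id})$ satisfies
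\begin{equation}\label{eq:chi}
1+\chi^2=\det(\mathrm{Id}-\Delta^2)^{-1/2}\le\exp(\|\Delta\|_F^2)\;.
\end{equation}
For any statistic $S$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\esp S-\esp_0S|\le(\chi^2\,\var_0S)^{1/2}\;,\qquad \esp|S|\le\{(1+\chi^2)\,\esp_0S^2\}^{1/2}\;.
\end{equation}
These facts also apply to any subvector of the $Z_i$.

Our tests are scale invariant, so in all upper bounds we take $2\pi f(0)=1$. Then $\sqrt n\bar X_n=Z_0+\delta$ and
\[
\xi_j:=I_j/f(0)=(Z_{2j-1}^2+Z_{2j}^2)/2\;.
\]
With $\bar\xi_K=K^{-1}\sum_{j\le K}\xi_j$, the test $\varphi_N$ rejects when $|Z_0+\delta|>V$, where $V=t_{2\hK}\,\bar\xi_{\hK}^{1/2}$. The standard bound $|t_{2K}-z|\le C/K$ gives
\begin{equation}\label{eq:V}
|V-z|\le C\big(|\bar\xi_{\hK}-1|+1/\hK\big)\;.
\end{equation}
Finally, let $h(x)=x-1-\log x$. The constant $C$ may change from line to line. It depends only on $a$, $A$ and $B$ unless we say otherwise.

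\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is contained in Lemma \ref{lem:white}. For the upper bound in (b), let $f\in\cF(g)$, $\psi=\psi_N(g)$ and $\rho=1/N+\psi$. It suffices to show that
\begin{equation}\label{eq:goal}
\sup_\delta\big|\pr(|Z_0+\delta|>V)-G_\delta(z)\big|\le C\rho\;.
\end{equation}
By Lemma \ref{lem:cov}(b), there is an $\eta\in(0,1)$, depending only on $B$, such that
\begin{equation}\label{eq:eta}
g_K\le\eta\ \Rightarrow\ \|\Delta^K\|\le\tfrac12\;,\qquad Kg_K^2\le\eta^2\ \Rightarrow\ \|\Delta^K\|_F\le\tfrac12\;.
\end{equation}
We may assume that $\psi<\eta$ and $4A\psi^2\le1$, since otherwise Eq.(\ref{eq:goal}) is trivial.

\medskip\noindent
First, suppose that $Ng_N^2\le\eta^2$. Then $g_N\le s_N$, so $g_N\le\psi$. The variable $V$ is an even function of $(Z_1,\ldots,Z_{2N})$. By Eq.(\ref{eq:eta}), Lemma \ref{lem:cov}(a) and Lemma \ref{lem:decouple},
\[
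\pr(|Z_0+\delta|>V)=\esp G_\delta(V)+O(g_N+1/N)\;.
\]
The first two derivatives of $G_\delta$ are bounded uniformly in $\delta$. Hence Lemma \ref{lem:white} gives $\esp_0G_\delta(V)=G_\delta(z)+O(1/N)$ and $\var_0G_\delta(V)\le C/N$. By Eq.(\ref{eq:chi}), $\chi^2\le2\|\Delta^N\|_F^2$ for these coordinates. It follows from Eq.(\ref{eq:cs}) and Lemma \ref{lem:cov}(b) that
\[
|\esp G_\delta(V)-\esp_0G_\delta(V)|\le C\,\frac{\sqrt N g_N+\sqrt{g_N}}{\sqrt N}\le C(g_N+1/N)\;.
\]
This proves Eq.(\ref{eq:goal}) in the first case.

\medskip\noindent
Next, suppose that $Ng_N^2>\eta^2$. Define
\[
k_0=\max\{k\le N:\ kg_k^2\le\eta^2\}\;,\qquad k_1=\max\{k\le N:\ g_k\le s_k\}\;.
\]
Since $\min(g_1,1)\le\psi<\eta$ and $s_k\ge k^{-1/2}$, both exist, and $k_0\le k_1$ and $k_0<N$. Taking $k=k_0+1$ and $k=k_1$ in Eq.(\ref{eq:psi}), we obtain
\begin{equation}\label{eq:k0k1}
k_0^{-1/2}\le C\psi\;,\qquad g_{k_1}\le\psi\;.
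\end{equation}
If $k_1<N$, then also $s_{k_1}\le2s_{k_1+1}\le2\psi$. In that case
\begin{equation}\label{eq:elig}
\lambda_{k_1}/k_1=As_{k_1}^2\le4A\psi^2\le1\;,
\end{equation}
so $k_1$ is eligible. Consider
\[
W=|V-z|\,\mathbf 1\{\hK\le k_0\}+\max_{k_0\le K\le k_1}|\bar\xi_K-1|+\frac1{k_1}\Big(\sum_{j\le k_1}\xi_j^2\Big)^{1/2}\;.
\]
Because $\hK$ is a stopping time, the first term depends only on $Z_1,\ldots,Z_{2k_0}$. By Eqs.(\ref{eq:chi}), (\ref{eq:cs}), (\ref{eq:eta}) and Lemma \ref{lem:white}, its expectation is at most $CN^{-1/2}$. By Lemma \ref{lem:cov}(c), the other two terms have expectation at most $C(g_{k_1}+k_0^{-1/2})$. Hence $W$ is a function of $Z_1,\ldots,Z_{2k_1}$, and $\esp W\le C\psi$ by Eq.(\ref{eq:k0k1}).

Let $\Omega$ be the event that $W\le1/4$ and $\xi_j\le j/\sqrt{k_1}$ for all $k_1<j\le N$. Since $\esp\xi_j^4\le C$, Markov's inequality gives
\[
\pr(\Omega^c)\le4\,\esp W+C\sum_{j>k_1}k_1^2/j^4\le C\psi\;.
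\]
We claim that
\begin{equation}\label{eq:claim}
|V-z|\le C(\psi+W)\qquad\mbox{on }\Omega\;.
\end{equation}
For $\hK\le k_1$, this follows from the definition of $W$ and Eqs.(\ref{eq:V}) and (\ref{eq:k0k1}).

Suppose then that $\hK>k_1$, and write $k=k_1$ and $K=\hK-1\ge k$. The rule did not stop at $K$, and $k$ is eligible, so $L_k(K)\le L_k(k)+\lambda_k$. On $\Omega$ we have $3/4\le\bar\xi_k\le5/4$ and $\max_{j\le k}\xi_j\le kW\le k/4$. In the notation of Lemma \ref{lem:algebra}, it follows that
\[
P_k(k)\le\frac4k\sum_{j\le k}(\xi_j/\bar\xi_k)^2\le8kW^2\;.
\]
That lemma and Eq.(\ref{eq:elig}) now yield
\[
h(\bar\xi_k/\bar\xi_K)\le\frac{\lambda_k+P_k(k)}{k}\le4A\psi^2+8W^2\le\frac32\;.
\]
On the compact set $\{x>0:h(x)\le3/2\}$ we have $(1/x-1)^2\le Ch(x)$. Therefore $|\bar\xi_K-1|\le C(\psi+W)$. The last ordinate changes the average by
\[
|\bar\xi_{K+1}-\bar\xi_K|\le\frac{\xi_{K+1}+\bar\xi_K}{K+1}\le\frac C{\sqrt{k_1}}\le C\psi\;.
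\]
Together with Eq.(\ref{eq:V}), this proves Eq.(\ref{eq:claim}).

By Eq.(\ref{eq:claim}), the events $\{|Z_0+\delta|>V\}$ and $\{|Z_0+\delta|>z\}$ can differ only if $\Omega$ fails or $\big||Z_0+\delta|-z\big|\le C(\psi+W)$. Since $g_{k_1}\le\eta$, Eq.(\ref{eq:eta}) shows that $Z_0$ is normal with variance at least $1/2$ given $Z_1,\ldots,Z_{2k_1}$. So the two events differ with probability at most $C(\psi+\esp W)\le C\psi$. Finally, Lemma \ref{lem:cov}(a) gives
\[
|\pr(|Z_0+\delta|>z)-G_\delta(z)|\le C|\Delta_{00}|\le C(g_{k_1}+1/k_1)\le C\psi\;.
\]
This completes the proof of Eq.(\ref{eq:goal}).

\medskip\noindent
We turn to the lower bounds. Suppose that a test $\varphi$ and an integer $N\le n'$ satisfy
\begin{equation}\label{eq:match}
C^{-1}\le N\,R(\varphi;\cF(0))\le C\;.
\end{equation}
Since $\cF(0)\subset\cF(g)$, we have $1/N\le CR(\varphi;\cF(g))$. By Corollary \ref{cor:lower}(b), we also have $\psi_N(g)\le C\{R(\varphi;\cF(g))+1/N\}$. Hence
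\begin{equation}\label{eq:lower}
1/N+\psi_N(g)\le C\,R(\varphi;\cF(g))\qquad\mbox{for all envelopes }g\;.
\end{equation}
The test $\varphi_N$ satisfies Eq.(\ref{eq:match}), by Eq.(\ref{eq:goal}) with $g=0$ and Corollary \ref{cor:lower}(a) with $d=2N+1$. This proves the lower bound in (b).

For an arbitrary test $\varphi$, let $R_0=R(\varphi;\cF(0))$. Corollary \ref{cor:lower}(a) with $d=n$ gives $1/(Cn)\le R_0\le1$. Thus Eq.(\ref{eq:match}) holds with $N=\min(n',\lceil1/R_0\rceil)$. Part (c) follows from Eqs.(\ref{eq:goal}) and (\ref{eq:lower}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
If $c\le2\alpha/(2\alpha+1)$, then $g_N=O(N^{-1/2})$. Since $\min(g_N,N^{-1/2})\le\psi_N(g)\le g_N$, we obtain $\psi_N(g)\asymp n^{-\alpha(1-c)}$.

Otherwise, take $k=\lfloor(n^{2\alpha}\log n)^{1/(2\alpha+1)}\rfloor$. Then $k\le N$ for large $n$ and $\log(\rme N/k)\asymp\log n$. Both $g_k$ and $s_k$ have order $(n^{-1}\log n)^{\alpha/(2\alpha+1)}$, which dominates $1/N$. Since $g_l$ is nondecreasing and $s_l$ is decreasing in $l$, $\psi_N(g)$ lies between $g_k$ and $s_k$. In both cases the result follows from Theorem \ref{thm:main}(b).
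\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Here constants may depend on $a$, $b$, $c$, $\alpha$ and $M$, and $n$ is large.

Consider (a). Let $f\in\cH(\alpha,M)$, $D_K=2\pi\tilde f_K-1$ and $K^\circ=n^{2\alpha/(2\alpha+1)}$. Since $f$ is even, $|\theta(\omega)|\le C|\omega|^{\min(\alpha,2)}$. Therefore
\begin{equation}\label{eq:row}
|\Delta_{00}|+\sum_i\Delta_{0i}^2\le C\{(K/n)^\alpha+1/K\}\qquad\mbox{for }1\le K\le n'\;.
\end{equation}
For $\alpha\le2$ this is Lemma \ref{lem:cov}(a). For $\alpha>2$ the left side is $O(1/n)$, by Eqs.(\ref{eq:fejer}) and (\ref{eq:tail}) below.

Let $\Omega$ be the event that $\rme^{-M}/2\le\hat\gamma_0\le2\rme^M$ and $|D_k-\esp D_k|\le k^{-1/2}\log^{3/4}n$ at all grid points. The eigenvalues of $\mathrm{Id}+\Delta$ lie in $[\rme^{-M},\rme^M]$. So $\hat\gamma_0=n^{-1}\sum_{i\ge1}Z_i^2$ has mean in $[(1-1/n)\rme^{-M},\rme^M]$ and variance $O(1/n)$. Together with Lemma \ref{lem:flat}, this gives $\pr(\Omega^c)=O(1/n)$.

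For grid points $k\le K^\circ$ we have $(k/n)^\alpha\le k^{-1/2}$. By Lemma \ref{lem:flat}, $|D_k|\le Ck^{-1/2}\log^{3/4}n$ on $\Omega$ for these $k$. It follows that $\tilde K\ge K_1$ on $\Omega$, where $K_1$ is the largest grid point not exceeding $K^\circ$.

If $c\le2\alpha/(2\alpha+1)$, then $\tilde K=N$ on $\Omega$. The variable $V_N=z\{\max(1+D_N,0)\}^{1/2}$ is an even function of $(Z_1,\ldots,Z_{n-1})$. It satisfies $|V_N-z|\le z|D_N|$ and $|V_N-z-zD_N/2|\le zD_N^2$. By Lemma \ref{lem:decouple}, Eq.(\ref{eq:row}) and Taylor's theorem, the rejection probability differs from $G_\delta(z)$ by at most
\[
C\{(N/n)^\alpha+1/N+|\esp D_N|+\esp D_N^2\}\;.
\]
By Lemma \ref{lem:flat}, this is $O(n^{-r_c(\alpha)})$.

If $c>2\alpha/(2\alpha+1)$, then $K_1\ge K^\circ/2$. Comparing $\tilde K$ with $K_1$ gives $|D_{\tilde K}|\le C(K^\circ)^{-1/2}\log n$ on $\Omega$. Since $Z_0$ has a bounded density, $\tilde\varphi_c$ differs from $\mathbf 1\{|Z_0+\delta|>z\}$ with probability at most $C(K^\circ)^{-1/2}\log n$. By Eq.(\ref{eq:row}) with $K=\lfloor K^\circ\rfloor$, this indicator has mean $G_\delta(z)+O((K^\circ)^{-1/2})$. In this case $(K^\circ)^{-1/2}=n^{-r_c(\alpha)}$, so (a) is proved.

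\medskip\noindent
Now consider (b), and let $R_0=R(\varphi^{(n)};\cF(0))$. By Corollary \ref{cor:lower}(a), there is a subsequence along which $R_0=n^{-c+o(1)}$ for some $c\in[0,1]$. We work along this subsequence, which does not depend on $\alpha$ or $M$. Since $\cF(0)\subset\cH(\alpha,M)$, the $\liminf$ in (b) is at most $c$.

If $c>0$, take $0<\gamma<\min\{c,2\alpha/(2\alpha+1)\}$, $k=\lfloor n^\gamma\rfloor$ and $\varepsilon=\varepsilon_0\omega_k^\alpha$. Let $f_{k,\varepsilon}$ be as in Lemma \ref{lem:twopoint}. The function $\log(1+\varepsilon b)$ and its derivatives up to order $\lceil\alpha\rceil$ are bounded by $C\varepsilon$. By rescaling, $\log\{f_{k,\varepsilon}/f_{k,\varepsilon}(0)\}$ has H\"older norm at most $C\varepsilon\omega_k^{-\alpha}$. So $f_{k,\varepsilon}\in\cH(\alpha,M)$ if the constant $\varepsilon_0>0$ is small enough. Moreover, $k\varepsilon^2\to0$ and $kR_0\to0$. Lemma \ref{lem:twopoint} gives
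\[
2R(\varphi^{(n)};\cH(\alpha,M))\ge\kappa\varepsilon\asymp n^{-\alpha(1-\gamma)}\;.
\]
Letting $\gamma$ increase to its upper limit shows that the $\liminf$ is at most $r_c(\alpha)$. Finally, $r_0\le r_{1/2}$ and $r_1\le r_{1/2}$, so the values $c=0$ and $c=1$ may be replaced by $1/2$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $f\in\cF(g)$, $2\pi f(0)=1$ and $1\le k\le K\le n'$. With $C$ depending only on $B$,
\begin{itemize}
\item[(a)] $|\Delta_{00}|+\sum_{i=0}^{n-1}\Delta_{0i}^2\le C(g_K+1/K)$;
\item[(b)] $\|\Delta^K\|\le C\sqrt{g_K}$ and $\|\Delta^K\|_F\le C(\sqrt Kg_K+\sqrt{g_K})$;
\item[(c)] $\esp\xi_K^4\le C$ and $\esp\max_{k\le l\le K}|\bar\xi_l-1|\le C(g_K+k^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_n=|\hat v_0|^2/(2\pi)$ be Fej\'er's kernel, which integrates to one over $[-\pi,\pi]$. The functions $\hat v_i/\sqrt{2\pi}$ are orthonormal. For any bounded $\theta$, Eq.(\ref{eq:Delta}) and Bessel's inequality give
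\begin{equation}\label{eq:fejer}
\|\Delta\|\le\sup|\theta|\;,\qquad \Delta_{00}=\int\theta F_n\;,\qquad \sum_i\Delta_{0i}^2\le\int\theta^2F_n\;.
\end{equation}
Also,
\begin{equation}\label{eq:tail}
F_n(\omega)\le\frac{\pi}{2n\omega^2}\;,\qquad \int_{\omega_K<|\omega|\le\pi}F_n\le\frac1{2K}\;.
\end{equation}
Splitting the integrals at $|\omega|=\omega_K$ proves (a).

For (b), write $\Delta^K=\Delta'+\Delta''$ by splitting the integral in Eq.(\ref{eq:Delta}) at $|\omega|=2\omega_K$. Then $\|\Delta'\|\le g(2\omega_K)\le4g_K$. If $2\omega_K<|\omega|\le\pi$ and $j\le K$, then $|\omega\pm\omega_j|\in[|\omega|/2,3\pi/2]$. Summing a geometric series gives $|\hat v_i(\omega)|^2\le C/(n\omega^2)$ for $i\le2K$. Hence the trace norm of $\Delta''$ is at most
\[
\frac{CK}{n}\int_0^\infty\min\Big(B,\frac{g_K\omega^2}{\omega_K^2}\Big)\frac{\rmd\omega}{\omega^2}=\frac{CK}{n}\,\frac{2\sqrt{Bg_K}}{\omega_K}\le C\sqrt{g_K}\;.
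\]
This proves (b). Summing diagonal entries, it also shows that $|\esp\bar\xi_l-1|\le4g_l+C/l$ for all $l\le n'$.

For (c), let $S_l=\sum_{j\le\min(l,n')}(\xi_j-\esp\xi_j)$. Since $\|\mathrm{Id}+\Delta\|\le1+B$, an increment of $S$ over $q$ steps is a sum of at most $2q$ independent centered $\chi_1^2$ variables with bounded weights. Its fourth moment is at most $Cq^2$, and in particular $\esp\xi_K^4\le C$. Each $S_l$ with $l\le2^p$ is a sum of increments over dyadic intervals, at most one of each length. Therefore
\[
\esp\max_{l\le2^p}|S_l|\le\sum_{i=0}^p\big(2^{p-i}\,C\,2^{2i}\big)^{1/4}\le C2^{p/2}\;.
\]
Summing over the blocks $2^{p-1}<l\le2^p$ with $2^p\ge k$ gives $\esp\max_{l\ge k}|S_l|/l\le Ck^{-1/2}$. Adding the bound on the means proves (c).
\end{proof}

\begin{lemma}\label{lem:algebra}
For $2\le k\le K$, almost surely,
\[
L_k(K)-L_k(k)=k\,h(\bar\xi_k/\bar\xi_K)+P_k(K)-P_k(k)\;,
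\]
where $P_k(K)\ge0$ is a function of $y_j=\xi_j/\bar\xi_K$, $j\le k$. If $\max_{j\le k}y_j\le K/2$, then
\[
P_k(K)\le\frac{2}{K-1}\sum_{j\le k}(y_j-1)^2\;.
\]
\end{lemma}

\begin{proof}
We have $\hat f^K_{(j)}=\bar I_K(1-x_j)$, where $x_j=(y_j-1)/(K-1)<1$. Thus $L_k(K)=k\log\bar I_K+k\bar I_k/\bar I_K+P_k(K)$, where the $j$th term of $P_k(K)$ is
\[
\log(1-x_j)+\frac{y_jx_j}{1-x_j}=h\Big(\frac1{1-x_j}\Big)+\frac{(K-1)x_j^2}{1-x_j}\ge0\;.
\]
This gives the identity. Since $\log(1-x_j)\le-x_j$, the $j$th term is at most
\[
\frac{Kx_j^2}{1-x_j}=\frac{K(y_j-1)^2}{(K-1)(K-y_j)}\;,
\]
which gives the inequality.
\end{proof}

\begin{lemma}\label{lem:white}
Let $2\pi f=1$ and $A\ge512$. Given $\hK=K$, the variables $Z_0$ and $2K\bar\xi_K$ are independent, with distributions $\mathcal N(0,1)$ and $\chi^2_{2K}$. Furthermore,
\[
\esp_0(1/\hK)+|\esp_0V-z|+\esp_0(V-z)^2\le C/N\;.
\]
\end{lemma}

\begin{proof}
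The $\xi_j$ are independent standard exponential variables, independent of $Z_0$. We extend them to an infinite sequence of this kind. By Lemma \ref{lem:algebra}, the event $\{\hK=K\}$ depends only on the ratios $\xi_j/\bar\xi_K$, $j\le K$. These ratios are jointly independent of $\bar\xi_K$, which is a classical instance of the theorem of Basu (1955). This proves the first assertion.

In particular, $\bar\xi_K$ has conditional mean $1$ and conditional variance $1/K$. Since $|\sqrt x-1-(x-1)/2|\le(x-1)^2/2$, the first two conditional moments of $V-z$ are $O(1/K)$. It remains to bound $\esp_0(1/\hK)$.

Fix $i\ge1$ such that the block $N\rme^{-i}<k\le N\rme^{1-i}$ contains an eligible integer, and let $m$ be the smallest one. Put $\lambda=Ai$. Then $\lambda\le m$, and every eligible $k$ in the block satisfies $m\le k\le3m$ and $\lambda_k\ge\lambda$. Let $s=(\lambda/m)^{1/2}/8\le1/8$, and consider the three events
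\begin{equation}\label{eq:three}
\sup_{l\ge m}|\bar\xi_l-1|\le s\;,\qquad \max_{j\le3m}\xi_j\le\frac m4\;,\qquad \frac1m\sum_{j\le3m}\xi_j^2\le\frac\lambda8\;.
\end{equation}
Suppose that all three occur, and let $m\le k\le3m$ and $K>k$. Then $|\bar\xi_k/\bar\xi_K-1|\le3s$, and $y_j\le8\xi_j/7\le K/2$ for $j\le k$. Since $h(x)\le(x-1)^2$ for $x\ge1/2$, Lemma \ref{lem:algebra} gives
\[
L_k(K)-L_k(k)\le27ms^2+\frac2m\sum_{j\le3m}(2\xi_j^2+1)\le\frac{27\lambda}{64}+\frac\lambda2+6\le\lambda\;.
\]
So no $k$ in the block can stop the rule.

The sequence $\bar\xi_l$ is a reverse martingale. By Doob's inequality and Chernoff's bound, the first event in Eq.(\ref{eq:three}) fails with probability at most
\[
\rme^{-mh(1+s)}+\rme^{-mh(1-s)}\le2\rme^{-ms^2/4}=2\rme^{-\lambda/256}\;.
\]
The second fails with probability at most $3m\rme^{-m/4}\le C\rme^{-\lambda/8}$. For the third, note that
\[
\esp_0\big[\rme^{\xi_1^2/m}\mathbf 1\{\xi_1\le m/4\}\big]\le1+\frac1m\esp_0\big[\xi_1^2\rme^{\xi_1/4}\big]\le1+\frac5m\;.
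\]
Thus the probability that the second event occurs and the third fails is at most $\rme^{15-\lambda/8}$.

Since $A\ge512$, block $i$ stops the rule with probability at most $C\rme^{-2i}$. If $\hK\le K<N$, the rule was stopped by a block with $i>\log(N/K)$. Hence $\pr_0(\hK\le K)\le C(K/N)^2$, and
\[
\esp_0(1/\hK)=\frac1N+\sum_{K<N}\frac{\pr_0(\hK\le K)}{K(K+1)}\le\frac CN\;.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decouple}
Let $(Z_0,Y)$ be a zero-mean Gaussian vector whose covariance matrix $\mathrm{Id}+\Delta$ has all eigenvalues at least $\sigma>0$. Let $V\ge0$ be an even function of $Y$. With $C$ depending only on $\sigma$,
\[
\sup_\delta\big|\pr(|Z_0+\delta|>V)-\esp G_\delta(V)\big|\le C\zeta\;,\qquad \zeta=|\Delta_{00}|+\sum_{i\ne0}\Delta_{0i}^2\;.
\]
\end{lemma}

\begin{proof}
Given $Y$, the variable $Z_0$ is normal with a mean $U$ that is linear in $Y$, and with variance $\tau^2=1+\Delta_{00}-\esp U^2\ge\sigma$. We have $\esp U^2\le\zeta/\sigma$, so $\sup_x|\Phi(x/\tau)-\Phi(x)|\le|\log\tau|\le C\zeta$. Up to an error $O(\zeta)$, the conditional probability of $|Z_0+\delta|>V$ is therefore
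\[
\Phi(\delta-V+U)+\Phi(-\delta-V-U)=G_\delta(V)+U\{\Phi'(\delta-V)-\Phi'(\delta+V)\}+O(U^2)\;.
\]
The middle term is odd in $Y$, so its expectation is zero.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $2\pi f_{k,\varepsilon}(\omega)=1+\varepsilon\, b(\omega/\omega_k)$ for $|\omega|\le\pi$. There are $\kappa\in(0,1)$ and a positive integer $k_*$, depending only on $a$, with the following property. Let $\varphi$ be any test and $R_0=R(\varphi;\cF(0))$. If $k\ge k_*$, $0<\varepsilon\le1/2$ and $kR_0\,\rme^{4k\varepsilon^2}\le\kappa$, then
\[
\beta_\varphi(0,f_{k,\varepsilon})-a\ge\kappa\varepsilon-R_0\;.
\]
\end{lemma}

\begin{proof}
Here $C$ depends only on $a$. We regard $\varphi$ as a function of $\sqrt n\bar X_n$ and $Y=(Z_1,\ldots,Z_{n-1})$. Put
\[
d(x,y)=\varphi(x,y)-\mathbf 1\{|x|>z\}\;,\quad D(y)=\int d(x,y)\Phi'(x)\,\rmd x\;,\quad J(y)=\int|d(x,y)|\Phi'(x)\,\rmd x\;.
\]

First, we show that $J$ is small under white noise. The average of the likelihood ratios of $\delta=1$ and $\delta=-1$ to $\delta=0$ is $\rme^{-1/2}\cosh x$. Let $w(x)=\rme^{-1/2}(\cosh x-\cosh z)$. Then $dw\le0$ everywhere. With $f_0=1/(2\pi)$, it follows that
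\[
\esp_0|dw|=\big[G_1(z)-\beta_\varphi(1,f_0)\big]+\rme^{-1/2}\cosh(z)\big[\beta_\varphi(0,f_0)-a\big]\le CR_0\;.
\]
By convexity, $\big||x|-z\big|\le C|w(x)|$. Treating the set $\{\big||x|-z\big|\le t\}$ separately, we obtain
\[
J(y)\le Ct+\frac Ct\int|d(x,y)w(x)|\Phi'(x)\,\rmd x\qquad\mbox{for all }t>0\;.
\]
Minimizing over $t$, squaring and taking expectations gives
\begin{equation}\label{eq:J}
\esp_0D(Y)^2\le\esp_0J(Y)^2\le CR_0\;.
\end{equation}
Also, $\esp_0D(Y)=\beta_\varphi(0,f_0)-a\ge-R_0$.

Next, consider the law of $(Z_0,Y)$ under $f_{k,\varepsilon}$, for which $\theta(\omega)=\varepsilon b(\omega/\omega_k)$. The eigenvalues of $\Delta$ lie in $[0,\varepsilon]$. Since $\Delta$ is orthogonally similar to the Toeplitz matrix of the Fourier coefficients of $\theta$, Parseval's formula gives
\[
\|\Delta\|_F^2\le\frac n{2\pi}\int\theta^2\le4k\varepsilon^2\;.
\]
Applying Eqs.(\ref{eq:fejer}) and (\ref{eq:tail}) to $\varepsilon-\theta$, which vanishes for $|\omega|\le\omega_k$, we obtain
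\[
\varepsilon/2\le\Delta_{00}\le\varepsilon\;,\qquad \sum_{i\ne0}\Delta_{0i}^2\le\varepsilon^2/(2k)\;.
\]
So the squared multiple correlation $\varrho^2$ of $Z_0$ with $Y$ is at most $\varepsilon^2/(2k)$. Let $Q$ be the product of their marginal laws. The Kullback--Leibler divergence of the joint law from $Q$ is $-\frac12\log(1-\varrho^2)\le\varrho^2$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\beta_\varphi(0,f_{k,\varepsilon})\ge\esp_Q\varphi-\varepsilon/(2\sqrt k)\;.
\end{equation}

Finally, let $p_1$ be the density of $\mathcal N(0,1+\Delta_{00})$. We can write
\[
\esp_Q\varphi=2\Phi\big(-z/\sqrt{1+\Delta_{00}}\big)+\esp_QD(Y)+\esp_Q\int d(x,Y)\{p_1(x)-\Phi'(x)\}\,\rmd x\;.
\]
The first term is at least $a+3\kappa_0\varepsilon$, where $\kappa_0>0$ depends only on $a$. Let $q=kR_0\rme^{4k\varepsilon^2}$, and let $\chi^2$ be the divergence for $Y$. By Eq.(\ref{eq:chi}), $1+\chi^2\le\rme^{4k\varepsilon^2}$, and hence $\chi^2\le4k\varepsilon^2\rme^{4k\varepsilon^2}$. By Eqs.(\ref{eq:cs}) and (\ref{eq:J}), the second term is at least $-R_0-C\varepsilon q^{1/2}$.

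In the third term, the divergence of $p_1$ from $\Phi'$ is at most $2\varepsilon^2$, and $d^2\le|d|$. By the Cauchy--Schwarz inequality, its absolute value is at most
\[
C\varepsilon\,\esp_QJ^{1/2}\le C\varepsilon\{(1+\chi^2)\,\esp_0J^2\}^{1/4}\le C\varepsilon q^{1/4}\;.
\]
Choose $k_*$ with $1/(2\sqrt{k_*})\le\kappa_0$, and $\kappa<\min(\kappa_0,1)$ with $C(\kappa^{1/2}+\kappa^{1/4})\le\kappa_0$. The result then follows from Eq.(\ref{eq:pinsker}).
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\varphi$ be any test and $R_0=R(\varphi;\cF(0))$.
\begin{itemize}
\item[(a)] If $\varphi$ depends only on $\bar X_n$ and $Z_1,\ldots,Z_{d-1}$, where $3\le d\le n$, then $R_0\ge1/(Cd)$, with $C$ depending only on $a$.
\item[(b)] If $R_0\le\Lambda/N$, where $\Lambda\ge1$ and $1\le N\le n'$, then for every envelope $g$,
\[
\sup_{f\in\cF(g)}\beta_\varphi(0,f)-a\ge C^{-1}\psi_N(g)-C/N\;,
\]
with $C$ depending only on $a$, $B$ and $\Lambda$.
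\end{itemize}
\end{corollary}

\begin{proof}
Consider (a). Under white noise, the coordinates used by $\varphi$ are independent normal variables. For given $\delta$ and variance, their law does not involve $n$. So we may take $n=\max(d,k_*)$. Let $k=n$ and $\varepsilon=1/(2\sqrt n)$, so that $f_{k,\varepsilon}$ is constant. Either $\rme nR_0>\kappa$, or Lemma \ref{lem:twopoint} gives $2R_0\ge\kappa\varepsilon$. In both cases $R_0\ge\kappa/(4n)$.

Now consider (b). Let $\sigma=\kappa/(4\Lambda)$ and $\psi=\psi_N(g)\le B$. We may assume that $\psi>0$ and $N\ge(k_*/\sigma)^2$, since otherwise the assertion holds for large $C$. Let $l$ attain the maximum in Eq.(\ref{eq:psi}), and put
\[
k=\max(k_*,\lceil\sigma l\rceil)\;,\qquad \varepsilon=\psi\,\min\Big\{\sigma^2,\ \frac1{2B},\ \frac1{\sqrt{8(1+k_*)}}\Big\}\;.
\]
Then $\varepsilon\le1/2$ and $\sigma l\le k\le\sigma l+k_*\le(1+k_*)l$. The envelope property gives $g_k\ge\sigma^2g_l\ge\varepsilon$. The function $f_{k,\varepsilon}/f_{k,\varepsilon}(0)-1$ vanishes for $|\omega|\le\omega_k$ and is bounded by $\varepsilon$ in absolute value, so $f_{k,\varepsilon}\in\cF(g)$. Since $\psi\le s_l$, we have $4k\varepsilon^2\le\frac12\log(\rme N/l)$. Hence
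\[
kR_0\,\rme^{4k\varepsilon^2}\le(\sigma l+k_*)\frac\Lambda N\Big(\frac{\rme N}{l}\Big)^{1/2}\le\Lambda\sqrt{\rme}\Big(\sigma+\frac{k_*}{\sqrt N}\Big)\le\kappa\;,
\]
and Lemma \ref{lem:twopoint} applies.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $f\in\cH(\alpha,M)$, $2\pi f(0)=1$, and $D_K=2\pi\tilde f_K-1$ for real $K\in[2,n']$. With $C$ depending only on $b$, $\alpha$ and $M$, and for $0<x\le1$,
\[
|\esp D_K|\le C\Big\{\Big(\frac Kn\Big)^\alpha+\frac1K\Big\}\;,\qquad \var D_K\le\frac CK\;,\qquad \pr(|D_K-\esp D_K|>x)\le2\rme^{-Kx^2/C}\;.
\]
\end{lemma}

\begin{proof}
Let $m=n/K$, let $H$ be the matrix with entries $b((s-t)/m)$, and let $\Pi=\mathrm{Id}-v_0v_0^{\top}$. Then $2\pi\tilde f_K=n^{-1}u^{\top}\Pi H\Pi u$, with $\|H\|\le5m$ and $\|H\|_F^2\le5nm$. The covariance matrix of $u$ has norm at most $\rme^M$. So $D_K-\esp D_K$ is a weighted sum of independent centered $\chi_1^2$ variables, in which both the largest absolute weight and the sum of squared weights are at most $C/K$. This gives the variance bound, and Bernstein's inequality gives the tail bound.

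The matrix $\Pi H\Pi-H$ has rank at most two and norm at most $10m$. With $\gamma_r$ the autocovariances of $\{u_t\}$, it follows that
\[
\esp[2\pi\tilde f_K]=\sum_rb(r/m)\gamma_r-\frac1K\sum_r\frac{|r|}m\,b(r/m)\gamma_r+O(1/K)\;.
\]
If $q(x)=\int\hat q(y)\rme^{-ixy}\rmd y$ has compact support and $\hat q$ is integrable, then periodizing $\hat q$ gives
\[
\sum_rq(r/m)\gamma_r=\int_{\Rset}\hat q(y)\,2\pi f(y/m)\,\rmd y\;.
\]
For $q=b$, the function $\hat q$ decreases rapidly, integrates to one, and has vanishing moments of all positive orders. By Taylor's theorem, the first sum is $1+O(m^{-\alpha})$. For $q(x)=|x|b(x)$, the derivative of $q$ has bounded variation, so $|\hat q(y)|\le C/(1+y^2)$ and the second sum is bounded. This proves the bound on the mean.
\end{proof}

\bigskip
\noindent\textbf{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
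\item Basu, D. (1955). On statistics independent of a complete sufficient statistic. \textit{Sankhy\=a} 15.
\item Beltrao, K. I. and Bloomfield, P. (1987). Determining the bandwidth of a kernel spectrum estimate. \textit{J. Time Series Analysis} 8.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.} 24.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \textit{Ann. Statist.} 51. arXiv:2006.00278.
\item Dou, L. (2024). Optimal HAR inference. \textit{Quantitative Economics} 15.
\item Giraitis, L., Robinson, P. M. and Samarov, A. (2000). Adaptive semiparametric estimation of the memory parameter. \textit{J. Multivariate Analysis} 72.
\item Hsieh, M.-C. and Hurvich, C. (2026). On the expectation of the local-to-zero cross-validated log likelihood criterion for bandwidth selection in kernel spectral estimation. arXiv:2607.16535.
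\item Jansson, M. (2004). The error in rejection probability of simple autocorrelation robust tests. \textit{Econometrica} 72.
\item Katkovnik, V. and Spokoiny, V. (2008). Spatially adaptive estimation via fitted local likelihood techniques. \textit{IEEE Trans. Signal Processing} 56.
\item Lazarus, E., Lewis, D. J. and Stock, J. H. (2021). The size-power tradeoff in HAR inference. \textit{Econometrica} 89.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \textit{Theory Probab. Appl.} 35.
\item Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \textit{Ann. Statist.} 25.
\item Li, Z. and Hurvich, C. M. (2025). Automatic order, bandwidth selection and flaws of eigen adjustment in HAC estimation. arXiv:2509.23256.
\item Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \textit{Ann. Statist.} 23.
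\item Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \textit{J. Time Series Analysis} 16.
\item Robinson, P. M. (1991). Automatic frequency domain inference on semiparametric and nonparametric models. \textit{Econometrica} 59.
\item Sun, Y., Phillips, P. C. B. and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. \textit{Econometrica} 76.
\item Velasco, C. (2000). Local cross-validation for spectrum bandwidth choice. \textit{J. Time Series Analysis} 21.
\item Velasco, C. and Robinson, P. M. (2001). Edgeworth expansions for spectral density estimates and Studentized sample mean. \textit{Econometric Theory} 17.
\item Xu, Z. and Hurvich, C. M. (2026). A unified frequency domain cross-validatory approach to HAC standard error estimation. Preprint version: arXiv:2108.06093.
\end{list}
}

\end{document}
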